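# From Kernels to Lossless Preprocessing, Assuming That Unsatisfiability Is Hard to Certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernelization only has to preserve whether a solution exists. We show that, under hardness assumptions, it can be made to preserve all solutions. Consider any class of knowledge bases that become tractable once $k$ interface variables, such as a backdoor or a cutset, are instantiated, and allow additional 3-clauses on the interface. From a deterministic polynomial kernel for satisfiability we obtain a polynomial-size circuit that maps every knowledge base of size $N$ to $(k+\log N)^{O(1)}$ bits which determine its solutions on the interface. For compression by circuits this is an exact characterization, and there is a similar one for disjunctions of kernels. Both assume that unsatisfiability needs nondeterministic circuits of size $2^{\ell^{\varepsilon}}$ on inputs of length $\ell$. Under $\mathrm{NP}\not\subseteq\text{co-NP/poly}$, the conversion works for infinitely many $k$ and polynomially bounded $N$. For NP-hard Boolean constraint languages it costs only a constant factor in the number of variables. Under $\mathrm{NP}\not\subseteq\text{co-NP/poly}$ we also obtain dichotomies for constraint languages, monoid constraints and approximate Bayesian inference, each with additional 3-clauses allowed.

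## 1 Introduction

Solvers for hard reasoning problems simplify their input before they search, and they use two kinds of rules. Subsumption, domain filtering and Gaussian elimination keep the set of solutions. Pure literal elimination, autarky reduction and symmetry breaking discard solutions and keep only satisfiability. Rules of the second kind look more powerful, but they are unsound for counting and for probabilistic or nonmonotonic inference.

Kernelization, the standard model of preprocessing with a size guarantee, permits both kinds. Szeider (2011) used it to study constraint networks, backdoors, global constraints, Bayesian networks and logic programs. He excluded polynomial kernels for central problems in all five areas, unless the Polynomial Hierarchy collapses; see also Gaspers and Szeider (2014). He contrasted kernelization with knowledge compilation (Cadoli et al. 2002), which has to retain the answers to many queries, and he proposed Boolean combinations of kernels as a way around his lower bounds.

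These results do not say which property of a class of knowledge bases makes preprocessing possible. The known positive results give a hint. The general kernels for constraint satisfaction delete implied constraints, and so they preserve all solutions (Jansen and Pieterse 2019; Lagerkvist and Wahlström 2020). Can a kernel be much smaller if it is allowed to forget?

**Results.** We show that, under hardness assumptions and in the presence of additional 3-clauses, it cannot. The construction conjoins the knowledge base with a few fixed *unsatisfiable* formulas and kernelizes each conjunction. Every output is a no-instance. If the formulas are hard to refute, the outputs nevertheless determine the solution set.

- **A characterization** (Theorems 2 and 3). A nonuniform polynomial compression exists if and only if small circuits compute short strings that determine the solution set on the interface. A disjunction of such compressions exists if and only if small circuits write the solution set as a union of sets with short names. The equivalences assume a $2^{\ell^\varepsilon}$ lower bound for nondeterministic circuits for unsatisfiability. For infinitely many interface sizes and polynomially bounded instances, the conversion needs only $\mathrm{NP}\not\subseteq\text{co-NP/poly}$.
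- **No loss in the exponent** (Theorem 5 and Corollary 2). For an NP-hard Boolean constraint language, a compression of satisfiability to $O(n^\alpha)$ bits, $\alpha\ge1$, gives nonuniform compressions of the same size for counting, quantified and minimal-model reasoning. This assumes superpolynomial hardness at all large input lengths.
- **Three dichotomies** (Theorems 6–8), assuming $\mathrm{NP}\not\subseteq\text{co-NP/poly}$. Polynomial compression is possible exactly for constraint languages with few subpowers, for monoids that are $p$-groups, and for strictly positive Bayesian findings of bounded interaction order. In all other cases even disjunctions do not help.

Our results concern deterministic preprocessing. We do not claim that solutions can be decoded from the short strings in polynomial time, and we do not treat Turing kernels other than disjunctions.

**Earlier work.** Fomin and Golovach (2026) observed that two inputs with the same kernel form a checkable certificate. They derived the classical kernel lower bounds from $\mathrm{NP}\neq\text{co-NP}$ in this way. The closest work is by Tian, Pan and Xiao (2026). They encode an explicit bit table and an address circuit in an instance, and they use collisions to show that a kernel is as large as the information in the table, unless $\mathrm{NP}=\text{co-NP}$.

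We take the use of collisions and of hard-to-compute addresses from these papers. The main difference is that our tables are solution sets, which have exponentially many entries and are given only implicitly. We also obtain an encoding algorithm and a converse, in addition to a size bound. The price is a nonuniform assumption. Theorem 5 uses only polynomially many addresses and is the part nearest to Tian, Pan and Xiao. For graph problems, preprocessing that must be valid in every context has been studied by Antipov and Kratsch (2025).

## 2 Formal Background

Logarithms are to base 2. The size of a circuit includes its input and output gates.

A *disjunctive compression of size $g$* for a parameterized problem is a deterministic polynomial-time algorithm that maps an instance with parameter $\kappa$ to a list of strings, each of length at most $g(\kappa)$. For some fixed language $L$, the instance must be a yes-instance if and only if the list meets $L$. We take $g$ to be nondecreasing.

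If the list always has exactly one entry, the algorithm is a *compression*. If in addition $L$ is the problem itself, it is a *kernelization*. The algorithm is *polynomial* if $g$ is a polynomial. In the *nonuniform* variants it may be a family of polynomial-size circuits.

**Assumptions.** Fix a standard encoding, with padding, in which every $\ell$-bit string denotes a 3CNF formula with at most $\ell$ variables and $\ell$ clauses. A *refuter* is a nondeterministic circuit on $\ell$ bits that accepts only unsatisfiable formulas. Let $h(\ell)$ be the least size of a refuter that accepts all of them. We use three assumptions of increasing strength.

- **(H1)** $h$ is not polynomially bounded. This is equivalent to $\mathrm{NP}\not\subseteq\text{co-NP/poly}$.
- **(H2)** $h(\ell)=\ell^{\omega(1)}$.
- **(H3)** $h(\ell)\ge 2^{\ell^\varepsilon}$ for some $\varepsilon>0$ and all large $\ell$.

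**Knowledge bases.** A *representation* is a polynomial-time recognizable set $\mathcal C$ of strings, called knowledge bases. Each $I\in\mathcal C$ has a polynomial-time computable *interface size* $k$, with $1\le k\le|I|$, and a set $\mathrm{Sol}(I)\subseteq\{0,1\}^k$. Given $I$ and $y$, one can decide $y\in\mathrm{Sol}(I)$ in polynomial time.

For example, $I$ may be a formula with a Horn backdoor, and $\mathrm{Sol}(I)$ the set of backdoor assignments that extend to a model. We write $\mathcal C_{k,N}$ for the knowledge bases with interface size $k$ and length at most $N$.

> **$\mathcal C$-SAT**
>
> *Instance:* $I\in\mathcal C$, and a 3CNF formula $G$ over the interface variables $y_1,\dots,y_k$ and possibly further variables.
>
> *Parameter:* The number $\kappa$ of variables of $G$, including all $k$ interface variables.
>
> *Question:* Does $G$ have a model whose restriction to the interface lies in $\mathrm{Sol}(I)$?

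A *cover* of $\mathcal C_{k,N}$ assigns to each $I\in\mathcal C_{k,N}$ a list of strings, called *names*. There must be sets $A_z\subseteq\{0,1\}^k$, not depending on $I$, such that
$$\mathrm{Sol}(I)=\bigcup\{A_z : z\text{ is in the list of }I\}.$$
A cover with a single name for each $I$ is a *lossless sketch*. Equivalently, a lossless sketch is a map $\sigma$ such that $\sigma(I)=\sigma(I')$ implies $\mathrm{Sol}(I)=\mathrm{Sol}(I')$.

## 3 Tools for Lossless Preprocessing

A *selector* for $a$ bits is a tuple $\Phi=(\varphi_{i,b})$ of $\ell$-bit formulas, indexed by $1\le i\le a$ and $b\in\{0,1\}$. It *selects* $y\in\{0,1\}^a$ if $\varphi_{i,b}$ is satisfiable exactly when $b=y_i$. It is *void* if all its formulas are unsatisfiable.

The following theorem drives all our results. Informally, an efficient algorithm cannot exclude that a hard void selector selects $y$. It must therefore retain the answer for $y$, and this holds for every $y$.

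**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $a,\ell\le S$ and $S,w\ge2$ be positive integers with $h(\ell)>(Sw)^{c_0}$. Let $P$ and $Q$ be sets of pairs $(I,y)$ with $y\in\{0,1\}^a$, each recognized by a nondeterministic circuit of size at most $S$. Let $K$ be a circuit of size at most $S$ that maps pairs $(I,\Phi)$ to lists of strings. Suppose there is a language $L$ such that, whenever $\Phi$ selects $y$,*
$$(I,y)\in P\ \Rightarrow\ K(I,\Phi)\cap L\ne\emptyset,\qquad (I,y)\in Q\ \Rightarrow\ K(I,\Phi)\cap L=\emptyset .$$
*Then there are void selectors $\Phi_1,\dots,\Phi_m$, where $m=\lfloor a/\log w\rfloor+1$, such that for every $(I,y)\in P$ there are $j$ and $q\in K(I,\Phi_j)$ with*
$$q\notin K(I',\Phi_j)\quad\text{for all }I'\text{ with }(I',y)\in Q .$$

*Proof.* **Step 1: a test.** For each $y$ let $T_y$ be the following nondeterministic circuit on input $\Phi$. It guesses $I$ and verifies that $(I,y)\in P$. For each $q\in K(I,\Phi)$ it then guesses $I_q$ and verifies that $(I_q,y)\in Q$ and $q\in K(I_q,\Phi)$. A list has at most $S$ entries, so $T_y$ has size $S^{O(1)}$.

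If $\Phi$ selects $y$, then $T_y$ rejects. Indeed, some $q\in K(I,\Phi)$ lies in $L$, while no entry of $K(I_q,\Phi)$ does.

It suffices to find $m$ void selectors such that each $T_y$ rejects at least one of them, since rejection of $\Phi_j$ by $T_y$ is exactly the required property.

**Step 2: hard formulas.** Let $s=S^{O(1)}$ bound the size of every circuit obtained from some $T_y$ by fixing some of its input formulas and guessing others together with satisfying assignments. Put $\delta=1/(aw)$. We claim that there is a nonempty set $H$ of unsatisfiable $\ell$-bit formulas of which every refuter of size at most $s$ accepts at most a fraction $\delta$.

Suppose not. We cover the unsatisfiable formulas greedily, as Fortnow and Santhanam (2011) do. Start with all of them, and repeatedly remove more than a fraction $\delta$ of the remaining ones with a refuter of size at most $s$. After at most $(\ell+1)/\delta$ rounds none is left. The disjunction of these refuters shows that
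$$h(\ell)\le(s+1)(\ell+1)aw\le(Sw)^{c_0}$$
for a suitable $c_0$, a contradiction.

**Step 3: the test rarely accepts.** We use a hybrid argument of the kind that Tzameret and Zhang (2024) use for demi-bits. Fix $y$, and draw the $2a$ formulas of $\Phi$ independently and uniformly from $H$. Condition on the $a$ formulas $\varphi_{i,1-y_i}$, which are unsatisfiable, and write $\psi_i=\varphi_{i,y_i}$.

For $0\le j\le a$ let $E_j$ be the following event, which depends only on $\psi_1,\dots,\psi_j$:

> There are *satisfiable* formulas $\psi'_{j+1},\dots,\psi'_a$ such that $T_y$ accepts when $\psi_{j+1},\dots,\psi_a$ are replaced by them.

The event $E_0$ is impossible, because the resulting selector would select $y$. The event $E_a$ says that $T_y$ accepts $\Phi$.

Fix $\psi_1,\dots,\psi_{j-1}$ for which $E_{j-1}$ fails. The formulas $\psi_j$ for which $E_j$ holds are recognized by a nondeterministic circuit of size at most $s$. None of them is satisfiable, since it would then witness $E_{j-1}$. This circuit is therefore a refuter, and $E_j$ has conditional probability at most $\delta$. Hence
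$$\Pr[T_y\text{ accepts }\Phi]\le\sum_{j=1}^a\Pr[E_j\wedge\neg E_{j-1}]\le a\delta=1/w .$$

Finally, draw $m$ selectors independently in this way. They are all void. The probability that some $T_y$ accepts all of them is at most $2^aw^{-m}<1$. ∎

The union bound ranges over addresses only. The exponentially many knowledge bases are handled by the nondeterminism of $T_y$, which is why $m$ does not depend on their number.

## 4 Kernels and Solution Sets

We first state the conversion without any unproved assumption.

**Theorem 2.** *Let $K$ be a nonuniform disjunctive compression for $\mathcal C$-SAT. There is a constant $c$ such that the following holds for all $k\le N$ and $\ell\ge2$ with $h(\ell)>(N\ell)^c$. There are unsatisfiable 3CNF formulas $G_1,\dots,G_{k+1}$, each with at most $5k\ell$ variables, such that*
$$I\ \mapsto\ \{(j,q): 1\le j\le k+1,\ q\in K(I,G_j)\}$$
*is a cover of $\mathcal C_{k,N}$. If $K$ is a compression, then $I\mapsto(K(I,G_1),\dots,K(I,G_{k+1}))$ is a lossless sketch.*

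*Proof.* Let $\Phi$ be a selector for $k$ bits. Give its formulas pairwise disjoint sets of new variables, and put
$$G_\Phi=\bigwedge_{i,b}\big((y_i=b)\rightarrow\varphi_{i,b}\big).$$
This formula has at most $2k\ell$ clauses, each with at most four literals. Splitting them gives a 3CNF formula with at most $k+4k\ell\le5k\ell$ variables.

An interface assignment $y$ extends to a model of $G_\Phi$ if and only if every $\varphi_{i,y_i}$ is satisfiable. So $G_\Phi$ is unsatisfiable if $\Phi$ is void. If $\Phi$ selects $y$, then $(I,G_\Phi)$ is a yes-instance exactly when $y\in\mathrm{Sol}(I)$.

Let $P$ consist of the pairs $(I,y)$ with $I\in\mathcal C_{k,N}$ and $y\in\mathrm{Sol}(I)$, and let $Q$ consist of those with $y\notin\mathrm{Sol}(I)$. Apply Theorem 1 to the map $(I,\Phi)\mapsto K(I,G_\Phi)$, with $a=k$, $w=2$ and $S=(N\ell)^{O(1)}$. Put $G_j=G_{\Phi_j}$ and
$$A_{(j,q)}=\bigcap\{\mathrm{Sol}(I') : I'\in\mathcal C_{k,N},\ q\in K(I',G_j)\}.$$

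If $(j,q)$ is in the list of $I$, then $A_{(j,q)}\subseteq\mathrm{Sol}(I)$ by definition. Conversely, for each $y\in\mathrm{Sol}(I)$, Theorem 1 gives a name $(j,q)$ in the list of $I$ with $y\in A_{(j,q)}$. So we have a cover. If $K$ is a compression, the displayed tuple determines the list, and hence $\mathrm{Sol}(I)$. ∎

Under (H1) we may take $\ell=k$. For every $b$ there are then infinitely many $k$ for which a compression of size $g$ gives a lossless sketch of $\mathcal C_{k,k^b}$ with $O(k\,g(5k^2))$ bits. This bound does not depend on $b$. With more hardness we get an exact characterization.

**Theorem 3.** *Assume (H3), and let $\mathcal C$ be any representation.*

1. *$\mathcal C$-SAT has a nonuniform polynomial compression if and only if every $\mathcal C_{k,N}$ has a lossless sketch of length $(k+\log N)^{O(1)}$ that is computed by a circuit of size $N^{O(1)}$.*
2. *$\mathcal C$-SAT has a nonuniform polynomial disjunctive compression if and only if every $\mathcal C_{k,N}$ has a cover with names of length $(k+\log N)^{O(1)}$ that is computed by a circuit of size $N^{O(1)}$.*

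*Proof.* For the forward directions, let $N\ge2$ and take $\ell=\lceil(C\log N)^{2/\varepsilon}\rceil$. For a large constant $C$ we have $h(\ell)\ge2^{\ell^\varepsilon}>(N\ell)^c$. Theorem 2 now gives the required lengths and circuit sizes.

For the converses, let $(I,G)$ be an instance with parameter $\kappa$, and put $N=|I|$. If $2^\kappa\le N$, solve it by exhaustive search and output a fixed yes- or no-string.

Otherwise $k+\log N\le2\kappa$. Number the variables of $G$ consecutively and remove duplicate clauses, so that $O(\kappa^3)$ clauses remain. For each name $z$ in the list of $I$, output $(k,N,G,z)$, with $N$ in binary. The target language consists of the tuples for which $G$ has a model whose restriction to the interface lies in $A_z$. ∎

The two parts describe different classes: explicit lists of solutions have covers by singletons, but no short lossless sketches. Some hardness assumption is necessary, since $\mathrm P=\mathrm{NP}$ gives kernels of constant size. The formula $G$ is necessary too. CNF formulas without negative literals have many solution sets, although their satisfiability is trivial.

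For lower bounds, Theorem 2 reduces the task to counting. Call $\mathcal C$ *closed under powers* if for every $I\in\mathcal C$ with interface size $k$ and every $t\ge1$ there is $I^t\in\mathcal C$ with interface size $tk$, length $(t|I|)^{O(1)}$ and $\mathrm{Sol}(I^t)=\mathrm{Sol}(I)^t$. In our applications $I^t$ consists of $t$ disjoint copies of $I$. The next proof uses powers as in the theory of fractional covers (Karchmer, Kushilevitz and Nisan 1995).

**Theorem 4.** *Assume (H1). Let $\mathcal C$ be closed under powers, and suppose $\mathcal C$-SAT has a nonuniform disjunctive compression of size $O(\kappa^c)$, where $c\ge1$. Then for every $b$ there are infinitely many $k$ for which the members of $\mathcal C_{k,k^b}$ have at most $2^{k^{3c+2}}$ different solution sets.*

*Proof.* All powers $I^k$ with $I\in\mathcal C_{k,k^b}$ lie in $\mathcal C_{k^2,N}$ for some $N$ polynomial in $k$. By (H1), Theorem 2 applies to this set with $\ell=k$ for infinitely many $k$. We obtain a cover with names of $O(k^{3c})$ bits. Its lists have polynomial length, and hence length at most $2^k$ for large $k$.

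Fix $I\in\mathcal C_{k,k^b}$ and a nonempty set $R\subseteq\mathrm{Sol}(I)$. Some name $z$ in the list of $I^k$ satisfies
$$|A_z\cap R^k|\ge|R|^k/2^k .$$
So one of the $k$ block projections of $A_z$ contains at least half of $R$. This projection is a subset of $\mathrm{Sol}(I)$, because $A_z\subseteq\mathrm{Sol}(I)^k$.

Start with $R=\mathrm{Sol}(I)$ and repeatedly remove such a projection from $R$. After at most $k+1$ rounds $R$ is empty. Thus $\mathrm{Sol}(I)$ is a union of at most $k+1$ projections, each specified by a name and a block index. This description has $O(k^{3c+1})$ bits. ∎

Let $d$-SAT(vars) be satisfiability of formulas with at most $d$ literals per clause, parameterized by the number $n$ of variables. For a single output string, the following consequence is due to Dell and van Melkebeek (2014).

**Corollary 1.** *Assume (H1). There is no $c$ such that $d$-SAT(vars) has a nonuniform disjunctive compression of size $O_d(n^c)$ for every $d$.*

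*Proof.* We may assume $c\ge1$. Take $d>3c+2$, and let $\mathcal C$ be the class of $d$-CNF formulas, with all variables in the interface. Then $\mathcal C$-SAT is a special case of $d$-SAT(vars). The sets of positive clauses with exactly $d$ of $k$ variables give $2^{\binom kd}$ different solution sets, and they have length at most $k^{d+1}$ for large $k$. This contradicts Theorem 4. ∎

## 5 Constraint Networks

A *constraint language* $\Gamma$ is a finite set of relations over a finite universe $U\supseteq\{0,1\}$. A *$\Gamma$-network* is a set of constraints with relations from $\Gamma$. The problem CSP($\Gamma$) asks whether a $\Gamma$-network is satisfiable, and its parameter is the number $n$ of variables. Polynomial kernels always exist here, so the question is their degree. We show that making a kernel lossless does not increase the degree.

A *polymorphism* of $\Gamma$ is an operation on $U$ that preserves every relation of $\Gamma$ when applied coordinatewise. Every nonempty relation preserved by all polymorphisms can be defined by a $\Gamma$-network with auxiliary variables and equality constraints (Geiger 1968). We tacitly remove equality constraints from a finished instance by identifying variables.

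Call $\Gamma$ a *projective core* if each polymorphism has the form $(u_1,\dots,u_t)\mapsto\pi(u_i)$ for a permutation $\pi$ of $U$. Every Boolean language outside the tractable cases of Schaefer (1978) is a projective core (Post 1941). Under (H1) this covers all NP-hard Boolean languages.

**Theorem 5.** *Let $\Gamma$ be a projective core, and let $K$ be a nonuniform compression of size $g$ for CSP($\Gamma$). Under (H1) the following holds for infinitely many $n$, and under (H2) for all large $n$. There is an unsatisfiable network $G_n$ with $O(n)$ variables such that, for all $\Gamma$-networks $I,I'$ on the variables $x_1,\dots,x_n$,*
$$K(I\wedge G_n)=K(I'\wedge G_n)\quad\Longrightarrow\quad I\text{ and }I'\text{ have the same solutions.}$$
*The string $K(I\wedge G_n)$ has at most $g(O(n))$ bits.*

*Proof.* A constraint $e$ on $x_1,\dots,x_n$ is specified by a relation and a bounded number of variable indices. We identify it with an address of $a=O(\log n)$ bits. Put $\ell=\lfloor\sqrt n\rfloor$.

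For a selector $\Phi$ we build a Boolean circuit. Its inputs are binary codes of values for $x_1,\dots,x_n$, an address $e$, and assignments to the formulas of $\Phi$. It checks that each $\varphi_{i,e_i}$ is satisfied and that the values *violate* $e$. The values in the scope of $e$ are fetched by a bounded number of multiplexers. So the circuit has $O(n+a\ell)=O(n)$ gates.

Write the circuit as a network $B_\Phi$ with $O(n)$ variables and constraints, including the variables $x_1,\dots,x_n$, and require the output to be 1. A fixed finite set of nonempty relations over $U$ suffices for the gates and the binary codes.

Next we translate $B_\Phi$ into $\Gamma$. Let $\Pi$ be the group of unary polymorphisms. For each relation $R$ used in $B_\Phi$, put
$$R^*=\big\{\big((\pi(u))_{u\in U},\ \pi(t)\big) : \pi\in\Pi,\ t\in R\big\}.$$
All polymorphisms preserve $R^*$, so it has a definition over $\Gamma$ of constant size. Take new variables $\bar z=(z_u)_{u\in U}$ and replace every constraint $R(\bar v)$ of $B_\Phi$ by the definition of $R^*(\bar z,\bar v)$. Call the result $G_\Phi$. It has $O(n)$ variables.

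A solution of $I\wedge B_\Phi$ extends to one of $I\wedge G_\Phi$ with $z_u=u$. Conversely, a solution of $I\wedge G_\Phi$ has $z_u=\pi(u)$ for a unique $\pi\in\Pi$. Applying $\pi^{-1}$ gives a solution of $I\wedge B_\Phi$. Thus $G_\Phi$ is unsatisfiable if $\Phi$ is void. If $\Phi$ selects $e$, then $I\wedge G_\Phi$ is satisfiable exactly when some solution of $I$ violates $e$.

Let $P$ consist of the pairs $(I,e)$ such that some solution of $I$ violates $e$. Let $Q$ consist of the pairs with $e\in I$. Both sets have nondeterministic circuits of size $n^{O(1)}$. Apply Theorem 1 to $(I,\Phi)\mapsto K(I\wedge G_\Phi)$ with $w=2^{a+1}$, so that $m=1$. Its hypothesis takes the form $h(\ell)>n^{O(1)}$. This holds for infinitely many $n$ under (H1), and for all large $n$ under (H2).

Put $G_n=G_{\Phi_1}$. If $I$ has a solution that is not a solution of $I'$, then this solution violates some $e\in I'$. So $(I,e)\in P$ and $(I',e)\in Q$, and therefore $K(I\wedge G_n)\ne K(I'\wedge G_n)$. ∎

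**Corollary 2.** *Assume (H2), and let $\alpha\ge1$. Let $\Gamma$ be a projective core such that CSP($\Gamma$) has a nonuniform compression of size $O(n^\alpha)$. Then the following problems also have nonuniform compressions of size $O(n^\alpha)$:*

1. *every problem whose answer is determined by the solution set of a $\Gamma$-network and $O(n^\alpha)$ further input bits;*
2. *CSP($\Gamma\cup\Gamma'$), for every language $\Gamma'$ over $U$ that satisfies the same hypotheses as $\Gamma$.*

*Proof.* For (1), output $n$, the string $K(I\wedge G_n)$ and the further bits. For (2), split the network into a $\Gamma$-network and a $\Gamma'$-network, and output $n$ and the two strings given by Theorem 5. In both cases the output determines the answer. ∎

Part (1) includes deciding whether there are at least $t$ solutions and evaluating the network under a quantifier prefix on $x_1,\dots,x_n$. For Boolean languages it includes deciding whether a literal holds in all minimal solutions. Part (2) does not follow from the definition of a kernel, since two networks that are simplified separately up to satisfiability cannot in general be joined afterwards.

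## 6 Backdoors

A *backdoor* of a CNF formula $F$ for a polynomial-time sub-solver $\mathcal A$ is a set $B$ of variables such that $\mathcal A$ decides $F[\tau]$ for every assignment $\tau$ to $B$. Szeider's problem 3SAT($\mathcal A$-backdoor) takes a 3CNF formula with such a set as input, and its parameter is $|B|$.

Suppose that backdoors for $\mathcal A$ can be verified in polynomial time, and that the formulas decided by $\mathcal A$ are closed under adding the empty clause. The pairs $(F,B)$ then form a representation $\mathcal C$ with interface $B$. Moreover, $\mathcal C$-SAT is just 3SAT($\mathcal A$-backdoor), because we can conjoin $G$ with $F$ and add its variables to the backdoor. So Theorems 2 and 3 apply to this problem as it stands, for every such sub-solver.

For constraint networks we can make the boundary explicit in the following setting, studied by Jonsson, Lagerkvist and Osipov (2024).

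> **CSP($\Gamma$)(extra constraints)**
>
> *Instance:* A $\Gamma$-network together with $k$ further constraints, which may use arbitrary relations over $U$ of arity at most 3.
>
> *Parameter:* $k$.
>
> *Question:* Is the whole network satisfiable?

For $d\ge2$, a *$d$-cube operation* has arity $2^d-1$ and satisfies the following identities in $u$ and $v$. Applied coordinatewise to the $2^d-1$ formal tuples in $\{u,v\}^d$ other than $(u,\dots,u)$, in a fixed order, it returns $(u,\dots,u)$. A language has *few subpowers* if and only if it has a $d$-cube polymorphism for some $d$ (Berman et al. 2010). Linear equations and 2-clauses have few subpowers, while Horn 3-clauses do not.

**Theorem 6.** *If $\Gamma$ has few subpowers, then CSP($\Gamma$)(extra constraints) has a polynomial kernel. Otherwise, assuming (H1), it has no polynomial disjunctive compression, even a nonuniform one.*

*Proof.* Suppose $\Gamma$ has few subpowers. Then it has an edge polymorphism $f$, with an associated constant $d\ge2$ and a set $D\subseteq U^2$ of minority pairs (Berman et al. 2010). Call $F\subseteq R\subseteq U^n$ a *frame* of $R$ if two conditions hold:

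- $F$ and $R$ have the same projection onto every set of fewer than $d$ coordinates.
- If $(u,v)\in D$ and $R$ contains two tuples that agree before position $i$ and have the values $u,v$ at position $i$, then so does $F$.

We use three known facts.

1. A frame of a relation closed under $f$ generates that relation under $f$ (Berman et al. 2010).
2. A frame of the solution set of a $\Gamma$-network can be computed in polynomial time (Idziak et al. 2010).
3. Membership in the closure under $f$ of a given set of tuples is in NP (Bulatov, Mayr and Szendrei 2019).

Order the variables so that the at most $3k$ variables of the extra constraints come first. Compute a frame of the solution set of the $\Gamma$-network, and project it onto these variables. By the definition, the result is a frame of the projected solution set. Keep one witness, or one pair of witnesses, for each requirement in the definition. This leaves $k^{O(1)}$ tuples.

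It remains to decide whether their closure contains a tuple that satisfies the extra constraints. This is an NP question of size $k^{O(1)}$. Reduce it to 3SAT and output the clauses as extra constraints.

Now suppose $\Gamma$ does not have few subpowers, and fix $d\ge2$. Let $p,q\in U^{U\times U}$ be given by $p(u,v)=u$ and $q(u,v)=v$. Let $R_d$ be the closure of $\{p,q\}^d\setminus\{(p,\dots,p)\}$ under all polymorphisms. This relation has arity $d|U|^2$ and is definable over $\Gamma$. It does not contain $(p,\dots,p)$, since a polymorphism producing this tuple would be a $d$-cube operation.

Take a $d$-CNF formula on $n$ variables, and repeat literals so that each clause has exactly $d$. Introduce a block of $|U|^2$ variables for each literal. With $O(n)$ binary extra constraints, force each block to equal $q$ if its literal is true and $p$ if it is false. For every clause, impose $R_d$ on the blocks of its literals. The resulting instance is equivalent to the formula and has $k=O(n)$. A polynomial disjunctive compression would therefore contradict Corollary 1. ∎

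## 7 Global Constraints

Many global constraints are checked by a finite automaton that reads the variables of the scope (Pesant 2004). We use an algebraic version of such constraints, namely programs over a finite monoid $M$ (Barrington, Straubing and Thérien 1990). An *$M$-constraint* on Boolean variables has the form
$$f_1(x_{i_1})\,f_2(x_{i_2})\cdots f_t(x_{i_t})\in F,$$
where $t$ is arbitrary, each $f_j$ maps $\{0,1\}$ to $M$, and $F\subseteq M$. Clauses, parity constraints and modular counting constraints are examples.

> **$M$-SAT(vars)**
>
> *Instance:* A set of $M$-constraints and 3-clauses on $n$ variables.
>
> *Parameter:* $n$.
>
> *Question:* Is the set satisfiable?

The positive part of the next theorem combines the bounded degree of programs over $p$-groups with the basis method of Jansen and Pieterse (2019), who also proved lower bounds for composite moduli. The negative part needs only a count of solution sets.

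**Theorem 7.** *If $M$ is a group of prime-power order, possibly trivial, then $M$-SAT(vars) has a polynomial kernel. For every other finite monoid, assuming (H1), it has no polynomial disjunctive compression, even a nonuniform one.*

*Proof.* Let $M$ be a $p$-group. The ideal $\Delta$ of $\mathbb F_p[M]$ spanned by the elements $g-1$ satisfies $\Delta^{D+1}=0$ for some constant $D$ (Jennings 1941). For $x\in\{0,1\}$ we have
$$f_j(x)=f_j(0)+x\,\big(f_j(1)-f_j(0)\big),$$
and the coefficient of $x$ lies in $\Delta$. The product in an $M$-constraint is therefore a polynomial of degree at most $D$ with coefficients in $\mathbb F_p[M]$. It can be computed in polynomial time, one factor after another.

Apply the $\mathbb F_p$-linear map that sends the elements of $F$ to 0 and the other elements of $M$ to 1. The constraint becomes an equation of degree at most $D$ over $\mathbb F_p$. Keep a basis of all these equations, which has $O(n^D)$ members, and remove duplicate clauses. What remains is an NP question of size $n^{O(1)}$, and we reduce it to 3SAT.

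For the lower bound, suppose first that $M$ is not a group. Then it contains an idempotent $e\neq1$. A product of factors from $\{1,e\}$ equals $e$ exactly when some factor does. So $M$-constraints express all clauses, and Corollary 1 applies.

Otherwise $M$ is a group with elements $u$ and $v$ of distinct prime orders $p$ and $q$. For $X\subseteq\{1,\dots,k\}$ consider the $M$-constraint
$$C_X:\qquad \prod_{i\in X}u^{x_i}\ \prod_{i\in X}v^{x_i}\ \neq\ 1 .$$
The subgroups generated by $u$ and by $v$ intersect trivially. Hence $C_X$ says that $\sum_{i\in X}x_i$ is not divisible by $pq$.

By Grolmusz (2000), there is a family of $k^{\omega(1)}$ subsets of $\{1,\dots,k\}$ whose sizes are divisible by $pq$, while the sizes of their pairwise intersections are not. For members $X,Y$ of this family, the characteristic vector of $Y$ satisfies $C_X$ if and only if $X\ne Y$.

Fix $d$ and, for large $k$, take $k^d$ of these constraints. Their subsets have $2^{k^d}$ different solution sets and length at most $k^{d+2}$. Sets of $M$-constraints form a representation $\mathcal C$ that is closed under powers, and $\mathcal C$-SAT is a special case of $M$-SAT(vars). As $d$ is arbitrary, Theorem 4 excludes a polynomial disjunctive compression. ∎

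Thus constraints that count modulo 8 or modulo 9 have polynomial kernels, while under (H1) those that count modulo 6 do not.

## 8 Bayesian Reasoning

Szeider's lower bound for Bayesian networks asks whether a probability is nonzero. We consider approximate inference and classify the kinds of noisy evidence that preprocessing can absorb.

A *finding* is a function $f:\{0,1\}^r\to\mathbb Q\cap(0,1]$. It gives the likelihood of the evidence in a subnetwork as a function of $r$ cutset variables. Its *interaction order* is the degree of the real multilinear polynomial that equals $\log f$. Let $\mathcal F$ be a family of findings that can be evaluated in time polynomial in their descriptions, as is the case for singly connected subnetworks.

> **$\mathcal F$-Inference(cutset size)**
>
> *Instance:* Boolean root variables $y_1,\dots,y_k$; a list of findings from $\mathcal F$, each applied to distinct roots; a 3CNF formula $G$ on the roots; and a rational $\theta>0$.
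>
> *Parameter:* $k$.
>
> *Question:* Let $W(y)$ be the product of the findings, and let $Z=\sum_{y\models G}W(y)$. Promised that $Z\ge2\theta$ or $Z\le\theta$, is $Z\ge2\theta$?

For uniform roots, $2^{-k}Z$ is the probability of the evidence, where $G$ counts as hard evidence. A compression has to be correct only when the promise holds. The role of the degree below parallels the results of Jansen and Włodarczyk (2024) for Max CSP.

**Theorem 8.** *If the findings in $\mathcal F$ have bounded interaction order, then $\mathcal F$-Inference(cutset size) has a polynomial compression. Otherwise, assuming (H1), it has no polynomial disjunctive compression, even a nonuniform one.*

*Proof.* Suppose the order is at most $D$, and let $N$ be the input length. If $N\ge2^k$, compute $Z$ exactly.

Otherwise consider $\log(W(y)/\theta)$, a polynomial of degree at most $D$. Each of its at most $(k+1)^D$ coefficients is a signed sum of at most $2^D$ of its values, and has absolute value $N^{O(1)}$. Compute each coefficient to within $1/(4(k+1)^D)$. This takes $O(\log N+\log k)=O(k)$ bits per coefficient. Output the coefficients together with $G$, without duplicate clauses. They determine $Z/\theta$ to within a factor $2^{1/4}$, which settles the answer.

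Now suppose the order is unbounded. Take an $r$-ary $f\in\mathcal F$ of order $d\ge1$. Number its arguments so that the product of the first $d$ has a nonzero coefficient in $\log f$. Put $\lambda(z)=\log f(z,0,\dots,0)$ for $z\in\{0,1\}^d$. Up to sign, that coefficient is the difference between the sums of $\lambda$ over the two parity classes of $\{0,1\}^d$. We can therefore name these classes $Z_0$ and $Z_1$ so that
$$\gamma=\sum_{z\in Z_0}\lambda(z)-\sum_{z\in Z_1}\lambda(z)>0 .$$

Let $F$ be a formula on $n$ variables with exactly $d$ literals per clause, repetitions allowed. Introduce a root $y_{i,e}$ for each position $i\le d$ and each of the $2n$ literals $e$, and further roots $o_1,\dots,o_r$. Let $G$ say that all $o_i$ are 0, that $y_{i,e}=y_{1,e}$, and that complementary literals have different values. The models of $G$ then correspond one-to-one to the assignments of $F$.

For a tuple $\bar e=(e_1,\dots,e_d)$ of literals and $z\in\{0,1\}^d$, define an application $f_{\bar e,z}$ of $f$. Its $i$-th argument is $y_{i,e_i}$ if $i\le d$ and $z_i=1$, and $o_i$ otherwise. Call $\bar e$ *forbidden* if $\neg e_1\vee\dots\vee\neg e_d$ is a clause of $F$. For a forbidden tuple include the findings $f_{\bar e,z}$ with $z\in Z_1$. For every other tuple include those with $z\in Z_0$.

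Fix an assignment, and let $v\in\{0,1\}^d$ be the vector of truth values of $\bar e$. The tuple contributes $\sum_{z\in Z_b}\lambda(z\wedge v)$ to $\log W$, where $b=1$ if it is forbidden and $b=0$ otherwise. If some $v_i$ is 0, flipping $z_i$ shows that this sum does not depend on $b$. Each vector $v$ occurs for exactly $n^d$ tuples. Hence
$$\log W=\beta-\gamma t,\qquad \beta=n^d\sum_{v\in\{0,1\}^d}\ \sum_{z\in Z_0}\lambda(z\wedge v),$$
where $t$ is the number of forbidden tuples whose literals are all true. We have $t=0$ exactly for the models of $F$.

Repeat every finding $\rho=(n+1)\lceil1/\gamma\rceil$ times, and put $\theta=2^{\rho\beta-1}$. This is a rational number of polynomial length, because $2^\beta$ is a product of values of $f$. If $F$ is satisfiable, then $Z\ge2^{\rho\beta}=2\theta$. If it is not, then $Z\le2^n2^{\rho\beta-n-1}=\theta$.

The instance has $2dn+r$ roots. Since $d$ can be taken arbitrarily large, Corollary 1 excludes a polynomial disjunctive compression. ∎

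Noisy-OR networks show both cases. A negative finding has order 1, which is why it can be absorbed into the priors (Heckerman 1989). A positive finding with leak and link probabilities $1/2$ is $f(y)=1-2^{-1-|y|}$, where $|y|$ counts the ones. With $r$ parents, the top coefficient of $\ln f$ is
$$-\sum_{j\ge1}\frac{2^{-j}}{j}\,(2^{-j}-1)^r\ \neq\ 0 .$$
So positive findings have unbounded order and fall under the negative part of Theorem 8.

## 9 Conclusion

For problems that admit additional 3-clauses on their interface, and under the stated hardness assumptions, the freedom to discard solutions does not help deterministic, nonuniform preprocessing to reach polynomial size. For NP-hard Boolean constraint languages it does not even lower the degree. Lower bounds can therefore be proved by counting solution sets, and compressions for decision carry over to much harder reasoning tasks.

Three questions remain. The first is whether the hard formulas in Theorem 1 can be chosen by an efficient algorithm under a worst-case assumption. The second is whether the conversion extends to randomized kernels with two-sided error. The third is whether adaptive Turing kernels can also be described in terms of solution sets.
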